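\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\a{\boldsymbol{a}}
\def\q{\boldsymbol{q}}
\def\p{\boldsymbol{p}}
\def\e{\boldsymbol{e}}
\def\R{\mathbb{R}}
\def\cR{\mathcal{R}}
\def\HM{\mathrm{HM}_{\mathrm{Peak}}}

\title{A Short Proof that Peak-Oriented Rationalizability\\ Is Testable in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{hehu2026} used a prefix tree to prove that the peak-oriented rationalizability of \citet{seror2026} can be tested in polynomial time. We show that it is enough to add the survey rounds one at a time and discard infeasible orientations. A one-paragraph argument shows that, with $m$ questions, each round lengthens the list of orientation patterns by at most $2m$, and by at most one if its answer has not appeared before. We also give a short proof of their result that the peak-oriented Houtman--Maks index is NP-hard to compute.

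\medskip
\noindent\textbf{Keywords:} Revealed preference; Peak-oriented rationalizability; Computational complexity; Incremental enumeration; Houtman--Maks index

\noindent\textbf{JEL Classification:} D11; C63
\end{abstract}

\section{Introduction}

A revealed preference test asks whether some utility function explains a finite list of choices. For a consumer facing linear prices, the theorem of \citet{afriat1967} reduces the question to a cycle condition, the generalized axiom of revealed preference (GARP), which \citet{varian1982} showed how to check efficiently. Restrictions on the utility function can make the question harder. Separability, for instance, leads to an NP-hard problem \citep{echenique2014,cherchye2015}.

\citet{seror2026} adapts this theory to a respondent who answers $m$ survey questions in each of $n$ rounds, under a budget that changes from round to round. The respondent has an unobserved ideal answer, the peak. Every round confines the peak to one of two opposite orthants, and the choice of orthant orients the budget normal. The oriented data must then satisfy GARP. We recall this characterization in Section~\ref{sec:model}. Applied directly, it leaves $2^n$ orientation patterns to examine.

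\citet[Theorem~2]{hehu2026} proved that rationalizability can nevertheless be decided in polynomial time, and theirs is the only earlier proof we know. Its main step shows that points other than the observed answers induce at most $2(m+1)n$ patterns. They first relax each orientation to a sign read from the first coordinate in which the point and the answer differ. They then arrange the answers in a prefix tree, show that the relaxed pattern is constant on regions indexed by a node and an interval, and count these regions. Their algorithm samples a point from each region and filters the resulting patterns.

In Section~\ref{sec:test} we prove the theorem without the relaxation, the tree or the sampling. We add the rounds one at a time and keep the patterns that remain feasible. Each pattern confines the peak to a box, and \emph{a box can meet both orthants of a new round only if it contains that round's answer}. At most $2m$ of our boxes can share a point, so the list grows by at most $2m$ per round. This gives at most $2mn$ patterns, and at most $n+1$ if the answers are distinct. Extending sign vectors one entry at a time, and counting the cells that split, are standard techniques for hyperplane arrangements; see \citet{rada2018} for an algorithm of this kind. Our contribution is the observation that few boxes can split in the present setting. The feasibility check for a single pattern, and the use made of the final list, follow He and Hu.

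For data that fail the test, Seror measures consistency by a version of the index of \citet{houtman1985}. \citet[Theorem~3]{hehu2026} showed that this version is NP-hard to compute, starting from the hardness of the classical index \citep{smeulders2014}. Section~\ref{sec:hardness}, which is independent of Section~\ref{sec:test}, gives a direct reduction from the independent set problem.

\medskip
\noindent\textbf{Notation:} We write $[n]=\{1,\ldots,n\}$, $\langle\cdot,\cdot\rangle$ for the inner product, and $\e_j$ for the $j$-th unit vector. The signs $\pm$ also stand for $\pm1$. For a concave function $u$, the statement $\p\in\partial u(\q)$ means that $u(\x)\le u(\q)+\langle\p,\x-\q\rangle$ throughout the domain of $u$. A \emph{box} is a product of closed intervals, which may be single points or empty.

\section{Peak-Oriented Rationalization}\label{sec:model}

This section recalls the model and the test for a given peak; none of it is new. The answer space is $X=\prod_{j\in[m]}[0,M_j]$, with every $M_j>0$. In round $i\in[n]$ the respondent chooses $\q^i$ from $B^i=\{\x\in X\mid\langle\a^i,\x\rangle=\mu^i\}$. We call $D=\{(\q^i,B^i)\}_{i\in[n]}$ a \emph{survey dataset}. As in \citet{seror2026} and \citet{hehu2026}, the model requires that no $a^i_j$ is zero and that each $B^i$ meets the interior of $X$. Answers may repeat and may lie on the boundary of $X$.

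\begin{definition}[{\citealp[Definition~5]{seror2026}}]\label{def:peak}
A point $\y\in X$ is a \emph{peak} for $D$ if some continuous concave $u:X\to\R$ and some $\lambda^1,\ldots,\lambda^n\in\R$ satisfy, for all $i\in[n]$ and $j\in[m]$:
\begin{enumerate}
\item[(i)] $\y$ maximizes $u$ on $X$;
\item[(ii)] $\q^i$ maximizes $u$ on $B^i$;
\item[(iii)] $\lambda^i\a^i\in\partial u(\q^i)$;
\item[(iv)] $\lambda^ia^i_j(y_j-q^i_j)\ge0$;
\item[(v)] $\langle\lambda^i\a^i,\y-\q^i\rangle>0$ unless $\q^i=\y$.
\end{enumerate}
The dataset is \emph{peak-oriented rationalizable} if it has a peak.
\end{definition}

The two \emph{orthants} of round $i$ are the boxes
\[
O^i_s:=\bigl\{\x\in X\bigm| s\,a^i_j(x_j-q^i_j)\ge0\text{ for all }j\in[m]\bigr\},\qquad s\in\{-,+\}.
\]
Because no $a^i_j$ is zero,
\begin{equation}\label{eq:apex}
O^i_+\cap O^i_-=\{\q^i\}.
\end{equation}
A point $\y\neq\q^i$ of $O^i_+\cup O^i_-$ thus lies in exactly one orthant, whose sign we denote by $\sigma^i(\y)$.

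A family $\{(\x^t,\p^t)\}_{t\in[T]}$ of pairs of vectors in $\R^m$ satisfies GARP if there is no cycle $t_1,\ldots,t_K,t_{K+1}=t_1$ such that
\[
\langle\p^{t_k},\x^{t_k}-\x^{t_{k+1}}\rangle\ge0\quad\text{for all }k\in[K],\text{ with at least one inequality strict.}
\]
To check this, draw an arc $t\to r$ whenever $\langle\p^t,\x^t-\x^r\rangle\ge0$, and look for an arc with strict inequality inside a strongly connected component. This takes $O(mT^2)$ operations \citep{nobibon2015}. Afriat's theorem \citep{afriat1967,fostel2004} states that, under GARP, there are numbers $U^t$ and $\eta^t>0$ with
\begin{equation}\label{eq:afriat}
U^r\le U^t+\eta^t\langle\p^t,\x^r-\x^t\rangle\quad\text{for all }r,t\in[T].
\end{equation}
The usual assumption of positive prices can be dropped. Indeed, both conditions depend only on the numbers $A_{tr}=\langle\p^t,\x^r-\x^t\rangle$, and the same numbers arise from the bundles $\e_t\in\R^T$ and the prices $(c+A_{tr})_{r\in[T]}$, which are positive for large $c$.

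The next characterization is due to \citet[Theorem~2 and Section~2.6]{seror2026}, and is also the starting point of He and Hu. For completeness we include its proof, using Seror's device of a virtual observation at the peak.

\begin{theorem}[Seror]\label{thm:fixed}
Let $\y\in X$ and $I(\y):=\{i\in[n]\mid\q^i\ne\y\}$. Then $\y$ is a peak for $D$ if and only if
\begin{enumerate}
\item[(a)] $\y\in O^i_+\cup O^i_-$ for all $i\in I(\y)$, and
\item[(b)] $\{(\q^i,\sigma^i(\y)\a^i)\}_{i\in I(\y)}$ satisfies GARP.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\y$ be a peak and $i\in I(\y)$. By (v), $\lambda^i\ne0$, so (iv) gives (a) and $\lambda^i=|\lambda^i|\sigma^i(\y)$. By (iii), $u(\q^i)-u(\q^k)\ge|\lambda^i|\langle\sigma^i(\y)\a^i,\q^i-\q^k\rangle$ for all $k$. Summing along a cycle that violates GARP would give $0>0$, so (b) holds.

Conversely, assume (a) and (b). Put $\p^i=\sigma^i(\y)\a^i$ for $i\in I(\y)$, and add the observation $(\q^0,\p^0)=(\y,\boldsymbol 0)$. By (a), $\langle\p^i,\q^i-\q^0\rangle<0$ for $i\in I(\y)$. No violating cycle can therefore step from $I(\y)$ to $0$, and GARP still holds. Solve \eqref{eq:afriat} for the enlarged family and set
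\begin{equation}\label{eq:utility}
u(\x):=\min_{i\in I(\y)\cup\{0\}}\bigl[U^i+\eta^i\langle\p^i,\x-\q^i\rangle\bigr].
\end{equation}
This function is continuous and concave, with $u(\q^i)=U^i$ and $\eta^i\p^i\in\partial u(\q^i)$ for $i\in I(\y)\cup\{0\}$. In particular $\boldsymbol 0\in\partial u(\y)$, which is (i). Take $\lambda^i=\eta^i\sigma^i(\y)$ for $i\in I(\y)$ and $\lambda^i=0$ otherwise. Then (iii) holds, and it implies (ii) because $\langle\a^i,\x-\q^i\rangle=0$ on $B^i$. Conditions (iv) and (v) follow from (a).
\end{proof}

\section{An Incremental Rationalizability Test}\label{sec:test}

Theorem~\ref{thm:fixed} tests one point. We can apply it to each point of $Q:=\{\q^1,\ldots,\q^n\}$, so the task is to search $X\setminus Q$. For $0\le i\le n$ and a \emph{pattern} $\sigma\in\{-,+\}^i$, define the box
\[
\cR_\sigma:=X\cap O^1_{\sigma^1}\cap\cdots\cap O^i_{\sigma^i},
\qquad\text{and let}\qquad
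\Omega_i:=\bigl\{\sigma\in\{-,+\}^i\bigm|\cR_\sigma\not\subseteq Q\bigr\}.
\]
The set $\Omega_0$ consists of the empty pattern, and $\Omega_n$ is the set that He and Hu call $\Omega$. Appending a sign can only shrink a box, so every member of $\Omega_i$ extends a member of $\Omega_{i-1}$.

\begin{lemma}\label{lem:split}
For each $i\in[n]$ we have $|\Omega_i|\le|\Omega_{i-1}|+2m$. If $\q^i\notin\{\q^1,\ldots,\q^{i-1}\}$, then $|\Omega_i|\le|\Omega_{i-1}|+1$.
\end{lemma}

\begin{proof}
Say that $\sigma\in\Omega_{i-1}$ \emph{splits} if both of its extensions belong to $\Omega_i$. It suffices to count the patterns that split. If $\sigma$ splits, then $\cR_\sigma$ contains points $\x\in O^i_+$ and $\x'\in O^i_-$ different from $\q^i$. Each $q^i_j$ lies weakly between $x_j$ and $x'_j$, so the box $\cR_\sigma$ contains $\q^i$. Since it also contains $\x\ne\q^i$, it contains a segment of positive length leaving $\q^i$ in one of the $2m$ directions $\pm\e_1,\ldots,\pm\e_m$. Now two different patterns in $\Omega_{i-1}$ disagree in some round $k<i$, and by \eqref{eq:apex} their boxes share at most the point $\q^k$. They cannot use the same direction, so at most $2m$ patterns split. If $\q^i$ is not an earlier answer, the two boxes cannot both contain $\q^i$, so at most one pattern splits.
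\end{proof}

Since $|\Omega_1|\le2$, the lemma gives $|\Omega_i|\le2mi$ for all $i\in[n]$. We can therefore afford to build these sets one after another, as Algorithm~\ref{alg:test} does. Its Lines~\ref{line:boxes} and~\ref{line:answers} perform the same checks as the two loops in Algorithm~1 of \citet{hehu2026}.

\begin{algorithm}[!htb]
\caption{Incremental test of peak-oriented rationalizability}
\label{alg:test}
\begin{algorithmic}[1]
\REQUIRE Survey dataset $D$
\STATE $\Omega_0\gets\{\text{the empty pattern}\}$
\FOR{$i=1,\ldots,n$}
\STATE $\Omega_i\gets\{(\sigma,s)\in\Omega_{i-1}\times\{-,+\}\mid\cR_\sigma\cap O^i_s\not\subseteq Q\}$\label{line:extend}
\ENDFOR
\STATE Output $\cR_\sigma$ for each $\sigma\in\Omega_n$ such that $\{(\q^i,\sigma^i\a^i)\}_{i\in[n]}$ satisfies GARP\label{line:boxes}
\STATE Output $\{\y\}$ for each $\y\in Q$ that satisfies (a) and (b) of Theorem~\ref{thm:fixed}\label{line:answers}
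\RETURN ``rationalizable'' if some set was output, and ``not rationalizable'' otherwise
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every survey dataset $D$ with $m$ questions and $n$ rounds, Algorithm~\ref{alg:test} decides whether $D$ is peak-oriented rationalizable, and the union of the sets it outputs is the set of all peaks. It uses $O(m^2n^3)$ arithmetic operations and comparisons. For rational data, its running time is polynomial in the input length.
\end{theorem}

\begin{proof}
Line~\ref{line:answers} outputs exactly the peaks in $Q$. A peak $\y\notin Q$ has $I(\y)=[n]$. By (a), its pattern $\sigma=(\sigma^i(\y))_{i\in[n]}$ is defined and $\y\in\cR_\sigma$, so $\sigma\in\Omega_n$. By (b), Line~\ref{line:boxes} outputs $\cR_\sigma$. Conversely, any point $\y$ of a box $\cR_\sigma$ output in Line~\ref{line:boxes} satisfies (a), with $\sigma^i(\y)=\sigma^i$ for $i\in I(\y)$. It satisfies (b) because GARP passes to subfamilies, so it is a peak. All output sets are nonempty, and hence the decision is correct.

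Store each box by its $2m$ endpoints. An intersection then costs $O(m)$ operations. A box is contained in the finite set $Q$ exactly when it is empty or is a single point of $Q$, which can be checked in $O(mn)$ operations. By Lemma~\ref{lem:split}, Line~\ref{line:extend} examines $O(mn^2)$ extensions in total. Lines~\ref{line:boxes} and~\ref{line:answers} make at most $2mn+n$ checks, each costing $O(mn^2)$. The total is $O(m^2n^3)$. Every endpoint is $0$, some $M_j$ or some $q^i_j$, and the GARP checks use only the numbers $\pm\langle\a^i,\q^i-\q^k\rangle$. For rational data, all of these have polynomial length.
\end{proof}

A utility function is now recovered by linear programming, as in \citet[Corollary~1]{hehu2026}.

\begin{corollary}\label{cor:utility}
Given a peak-oriented rationalizable survey dataset with rational entries, one can compute a peak and a utility function satisfying Definition~\ref{def:peak} in polynomial time.
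\end{corollary}

\begin{proof}
Let $\y$ be a corner of any set output by Algorithm~\ref{alg:test}. System \eqref{eq:afriat} is feasible for the enlarged family in the proof of Theorem~\ref{thm:fixed}. It is homogeneous, so we may replace $\eta^i>0$ by $\eta^i\ge1$. The resulting linear program has polynomial size and can be solved in polynomial time \citep{karmarkar1984}. Formula \eqref{eq:utility} gives the utility function.
\end{proof}

\begin{remark}
For distinct answers, Lemma~\ref{lem:split} gives $|\Omega_n|\le n+1$ whatever the number of questions. This is attained by $X=[0,n+1]^m$, $\q^i=(i,\ldots,i)$ and $\a^i=(1,\ldots,1)$, where the boxes are $[k,k+1]^m$ for $0\le k\le n$. With repeated answers, a polynomial bound on $|\Omega_n|$ must involve $m$. To see this, take $m=2^{n-1}$, let every answer be the center $\q$ of $X$, and let $(a^1_j,\ldots,a^n_j)$, $j\in[m]$, run through the sign vectors with first entry $+$. For small $\varepsilon>0$, the points $\q\pm\varepsilon\e_j$ realize all $2^n=2m$ patterns.
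\end{remark}

\section{The Peak-Oriented Houtman--Maks Index}\label{sec:hardness}

When $D$ has no peak, one may ask how many rounds can be kept. Let $\HM(D)$ be the largest size of a set $S\subseteq[n]$ for which $\{(\q^i,B^i)\}_{i\in S}$ has a peak. Seror's consistency index is $\HM(D)/n$. The hardness proof of He and Hu encodes a consumption dataset and adds repeated rounds to force the orientations. The reduction below uses one round and one question for each vertex of a graph, and leaves the orientations free.

\begin{theorem}\label{thm:hard}
Computing $\HM(D)$ is NP-hard, even if the answers are distinct unit vectors and every $a^i_j$ belongs to $\{-1,1,2\}$.
\end{theorem}

\begin{proof}
It is NP-hard to compute the largest size $\alpha(G)$ of an independent set in a graph $G$ of maximum degree at most three; \citet{garey1976} prove the equivalent statement for vertex covers. Add four isolated vertices to such a graph, which raises $\alpha$ by four. Call the result $G$, with vertex set $[n]$. Then $\alpha(G)\ge4$, and every vertex has a \emph{non-neighbor}, meaning a different vertex not adjacent to it.

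Let $X=[0,1]^n$, $\q^i=\e_i$, $\mu^i=1$, and
\[
a^i_j:=\begin{cases}
1&\text{if }j=i,\\
-1&\text{if $j$ is a neighbor of $i$},\\
2&\text{if $j$ is a non-neighbor of $i$}.
\end{cases}
\]
We have $\q^i\in B^i$. The function $\langle\a^i,\cdot\rangle$ takes the values $0$ and $2$ on $X$, so $B^i$ meets the interior of $X$. Thus we have built a survey dataset $D$ in polynomial time. Its orthants are
\begin{align*}
O^i_+&=\{\y\in X\mid y_i=1,\text{ and }y_j=0\text{ for every neighbor $j$ of $i$}\},\\
O^i_-&=\{\y\in X\mid y_j=0\text{ for every non-neighbor $j$ of $i$}\},
\end{align*}
and
\begin{equation}\label{eq:nonneighbor}
\langle\a^i,\q^i-\q^k\rangle=-1\quad\text{whenever $i$ and $k$ are non-neighbors.}
\end{equation}
We claim that $\HM(D)=\alpha(G)$.

\smallskip
\noindent\emph{Lower bound.} Let $S$ be independent and put $\y=\sum_{i\in S}\e_i$. Then $\y\in O^i_+$ for all $i\in S$, and $\{(\q^i,\a^i)\}_{i\in S}$ satisfies GARP by \eqref{eq:nonneighbor}. By Theorem~\ref{thm:fixed}, $\y$ is a peak for the rounds in $S$.

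\smallskip
\noindent\emph{Upper bound.} Let $\y$ be a peak for the rounds in a set $S$. If $\y\in O^i_+$ for all $i\in S$, then $S$ is independent and $|S|\le\alpha(G)$. Otherwise $\y\notin O^k_+$ for some $k\in S$. Then $\y\ne\q^k$, and (a) gives $\sigma^k(\y)=-$. Suppose that $S$ contains a non-neighbor $i$ of $k$. Then $y_i=0$, so $\y\notin O^i_+$ and likewise $\sigma^i(\y)=-$. By \eqref{eq:nonneighbor}, the cycle $i,k,i$ violates (b). Hence $S$ contains only $k$ and neighbors of $k$, and $|S|\le4\le\alpha(G)$.
\end{proof}

\section{Conclusion}

The tractability of peak-oriented rationalizability follows from two facts: opposite orthants share only their apex, and a box that meets both contains the apex. These facts limit the growth of a round-by-round search to $2m$ patterns per round, and the search returns every peak. The argument depends on each round having to be kept. If rounds may be discarded, boxes from different branches can overlap freely, and finding the largest rationalizable set of rounds is NP-hard.

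Our reduction uses as many questions as rounds, whereas Seror's application has two questions. A natural next step is to determine how the cost of computing the index grows with the number of questions.

\end{document}
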